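# On an Iterated-Logarithm Hierarchy of Regret Rates for Bandits with Boundedly Many Good Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Channel selection policies are often learned by treating each policy as an arm of a new bandit. With countably many arms, this approach is known to give near-logarithmic regret, where regret counts the plays of arms that are not optimal, or not $\epsilon$-optimal. We determine all the regret rates that such learning problems can have. We allow any class of instances and any definition of a good arm, subject to two assumptions: observations are i.i.d. from a regular sub-Gaussian family, and each instance has at most $g$ good arms. The best rate that one policy can attain on every instance is then linear, bounded, or one of the first $g$ terms of $\ln n,\ \ln\ln n,\ \ln\ln\ln n,\dots$, possibly multiplied by an arbitrarily slowly growing factor. We characterize each case and show that each occurs. All the iterated logarithms occur for $\epsilon$-optimal play of Bernoulli arms. For exact optimality with observed rewards and a positive gap, only the bounded, logarithmic and near-logarithmic rates remain.**

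## I. Introduction

When the statistics of a set of Markovian channels are unknown, one can compete with the optimal selection policy by listing candidate policies and treating them as arms. Dai *et al.* [1] did this with two candidates for identical channels. For two non-identical positively correlated channels, Nayyar, Gai and Krishnamachari [2] used a countable list of threshold policies. They restart each experiment from a fixed state, which gives a bandit with countably many i.i.d. arms. Their regret is the expected number of plays of suboptimal arms, or of arms that are not $\epsilon$-optimal. Under a gap assumption they bound it by $O(f(n)\ln n)$, where $f$ diverges arbitrarily slowly. *This leaves open when the factor $f$ is needed, when the logarithm is needed, and whether a countable representation is needed at all.*

These are questions about structured bandits, in which one arm can be informative about another. The classical theory [3], [4], [5] identifies the coefficient of $\ln n$ in the regret. Policies attaining it under regularity conditions, typically including a unique optimal arm, appear in [6], [7], and in [8] for partial monitoring. Bounded regret is known for certain finite classes [4] and under other sufficient conditions [9], [10]. Regret that forgives $\epsilon$-optimal arms is studied in [11]. *However, we know of no result that determines the rate of an arbitrary class when the coefficient of $\ln n$ is zero or infinite.*

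In this paper we give such a result, for regular sub-Gaussian observations and at most $g$ good arms per instance. We associate with every problem a *depth* $d\in\{0,1,\dots,g,\infty\}$, defined through countable representations of the problem. Our contributions are as follows.

- We show that the depth determines the rate. Depth $0$ forces linear regret, and infinite depth permits bounded regret. Otherwise the rate is the $d$-fold iterated logarithm, and we give a necessary and sufficient condition for removing the factor $f$.
- We show that the two regret criteria of [2] behave differently. Every iterated logarithm occurs for $\epsilon$-optimality, both with and without the factor $f$. For example, three Bernoulli arms and three instances suffice for the rate $\ln\ln n$. For exact optimality with a positive gap, regret $o(\ln n)$ on all instances implies that bounded regret is attainable.

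The closest classifications concern minimax regret in adversarial partial monitoring [12] and instance-wise rates in supervised learning [13]. Our use of countable unions of closed sets follows ideas from hypothesis testing and prediction [14], [15], [16]. Testing a candidate before committing to it is also a familiar device; see [7].

## II. Model

The set of arms $\mathcal A$ is $\{1,\dots,N\}$ or $\{1,2,\dots\}$, and $[m]=\mathcal A\cap\{1,\dots,m\}$. Arm $a$ has a parameter $x_a$ in a compact set $U_a\subset[0,1]^r$. Each play of $a$ returns an independent observation $Y\in\mathbb R^r$ with law $P_a(x_a)$. We write $|\cdot|$ for the Euclidean norm and assume:

**(A1)** There is $M\ge1$ such that for all $a$, all $u,v\in U_a$ and all $\lambda\in\mathbb R^r$,
$$\mathbb E_{P_a(u)}e^{\langle\lambda,Y-u\rangle}\le e^{|\lambda|^2/2},\qquad \mathrm{KL}(P_a(u),P_a(v))\le M\min\{1,|u-v|^2\}.$$

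This covers unit-variance Gaussians. It also covers finite alphabets in which every letter has probability at least some $\gamma>0$, with letters encoded as unit vectors.

An *environment* is a point $x$ of the compact metrizable space $\mathcal X=\prod_aU_a$. An *instance* is a pair $\theta=(x,G)$, where $G\subset\mathcal A$ is the set of good arms. For a fixed $g$ we assume:

**(A2)** Every instance has $1\le|G|\le g$.

This is no restriction for finitely many arms, and it holds for countably many arms with a unique optimum. We assume no relation between $x$ and $G$.

A *class* is any set of instances, and a *problem* is a nonempty class $\Theta$ known to the player. A policy may be randomized and does not know the horizon. If $N_a$ is the number of plays of $a$ in the first $n$ slots, the regret on $\theta=(x,G)$ is
$$\mathfrak R_\theta(n)=\mathbb E_x\sum_{a\notin G}N_a .$$
With finitely many arms and $G$ the set of optimal arms, this equals the usual reward regret up to instance-dependent constant factors.

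Let $L_0(n)=n$ and $L_{k+1}(n)=\max\{1,\ln L_k(n)\}$. We often omit the argument $n$. A problem *admits* the rate $R(n)$ if one policy has $\mathfrak R_\theta(n)=O(R(n))$ for every $\theta\in\Theta$, with constants that may depend on $\theta$. It *admits near-$R$* if it admits $f(n)R(n)$ for every nondecreasing $f\ge1$ that tends to infinity.

## III. Local Structure of a Class

### A. Local depth

Fix a class $K$ and an instance $(x,G)\in K$. For $A\subset\mathcal A$, define
$$\Gamma_x(A)=\bigcap\{G':(x',G')\in K,\ x'_a=x_a\text{ for all }a\in A\}.$$
These are the arms that are certain to be good once the parameters of the arms in $A$ are known. Put $B_0=\mathcal A$ and $B_{j+1}=\Gamma_x(B_j)$. The *local depth* $D(K)$ is the supremum of those $k$ for which $B_k\neq\emptyset$ at every instance of $K$. The empty class has $D=\infty$.

***Lemma 1:*** We have $D(K)\in\{0,\dots,g,\infty\}$. If $D(K)=\infty$, then every $(x,G)\in K$ has a nonempty $A\subset G$ with $\Gamma_x(A)=A$. If $K'\subset K$, then $D(K')\ge D(K)$.

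*Proof:* The map $\Gamma_x$ is monotone, so $G\supset B_1\supset B_2\supset\cdots$. If $B_{g+1}\ne\emptyset$, then two consecutive nonempty terms are equal, and the sequence is constant from there on. Removing instances can only enlarge $\Gamma_x(A)$. ■

### B. Properties of policies with small regret

We use the chain rule for divergence and the standard inequality (see, e.g., [17])
$$P(E)\,\ln\frac1{P'(E)}\le \mathrm{KL}(P,P')+1. \tag{1}$$
Let $Z(B)=\sum_{a\notin B}N_a$. Suppose a policy has $\mathfrak R_\theta(n)\le\rho$ throughout $K$. Then for $a\notin\Gamma_x(B)$, $t\ge0$ and $s>\rho$,
$$\mathbb P_x\big(Z(B)\le t,\ N_a>s\big)\le\frac{Mt+1}{\ln(s/\rho)}. \tag{2}$$
To see this, choose $(x',G')\in K$ that agrees with $x$ on $B$ and has $a\notin G'$. Halt the policy when it is about to exceed $t$ plays outside $B$. The halted histories under $x$ and $x'$ have divergence at most $Mt$, and they determine the event in (2). Under $x'$ that event has probability at most $\rho/s$. Now apply (1).

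***Lemma 2:*** Fix $k\ge1$, and let $n$ be large in terms of $k,g,M$. Suppose a policy has $\mathfrak R_\theta(n)\le L_{k-1}$ throughout $K$. Let $(x,G)\in K$, $B\subset G$ and $0\le j\le k-1$. If $\mathbb P_x(Z(B)\le\sqrt{L_j})\ge1/3$, then the $j$-fold iterate $\Gamma_x^j(B)$ is nonempty.

*Proof:* Let $1\le i\le j$ and $B'\subset G$. Apply (2) to each $a\in B'\setminus\Gamma_x(B')$, with $t=\sqrt{L_i}$, $s=\sqrt{L_{i-1}}/(2g)$ and $\rho=L_i\ge L_{k-1}$. The bound is
$$\frac{M\sqrt{L_i}+1}{L_i/2-\ln(2gL_i)}=o(1).$$
Since $t+gs\le\sqrt{L_{i-1}}$ for large $n$, we get
$$\mathbb P_x\big(Z(\Gamma_x(B'))\le\sqrt{L_{i-1}}\big)\ge\mathbb P_x\big(Z(B')\le\sqrt{L_i}\big)-o(1).$$
After $j$ such steps, $Z(\Gamma^j_x(B))\le\sqrt n<n$ with positive probability. Hence $\Gamma_x^j(B)\ne\emptyset$. ■

## IV. Countable Representation

A class $K$ is *compact* if only finitely many sets $G$ occur in it and each set $\{x:(x,G)\in K\}$ is closed. A *representation* of $\Theta$ is an increasing sequence $K_1\subset K_2\subset\cdots$ of compact classes whose union contains $\Theta$. The *depth* of $\Theta$ is
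$$d(\Theta)=\max_{\text{representations}}\ \min_m D(K_m).$$
A representation always exists: let $K_m$ consist of all instances with $G\subset[m]$. For most problems the depth can be computed directly.

***Lemma 3:*** We have $d(\Theta)\le D(\Theta)$, with equality if $\Theta$ is a countable union of compact classes.

*Proof:* Compute $B_1,B_2,\dots$ in $\Theta$ at an instance $(x,G)$. For each arm of $G$ that is eventually removed, choose an instance that first removes it. For large $m$, the class $K_m$ contains $(x,G)$ and these finitely many instances. By induction, its $j$-th iterate at $x$ is then contained in $B_j$. This gives the inequality. For the equality, represent $\Theta$ by its partial unions and use Lemma 1. ■

To decide whether the factor $f$ is needed, we must also track the cost of exploration. A *weight* is a finitely supported vector $w\ge0$ indexed by arms. Write $\|v\|_w^2=\sum_aw_a|v_a|^2$. In a class $K$, put
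$$\Gamma_z[w]=\bigcap\{G':(x',G')\in K,\ \|x'-z\|_w\le1\}.$$
A representation is *$k$-affordable* if there are constants $C_1,C_2,\dots$ such that, for every $m$ and every environment $z$ occurring in $K_m$, some weight $w$ satisfies
$$\Gamma_z^{k-1}(\Gamma_z[w])\ne\emptyset\quad\text{in }K_m, \tag{3}$$
$$\sum_{a\notin G}w_a\le C_\ell\quad\text{whenever }\ell\le m\text{ and }(z,G)\in K_\ell. \tag{4}$$
The point of (4) is that the bound does not depend on $m$. Since $\Gamma_z[w]\subset\Gamma_z(\mathcal A)$, condition (3) implies $D(K_m)\ge k$.

We now show that every successful policy gives rise to a representation.

***Theorem 1:*** Assume (A1) and (A2), and let $k\ge1$.

(a) If some policy has $\mathfrak R_\theta(n)=o(L_{k-1}(n))$ for every $\theta\in\Theta$, then $d(\Theta)\ge k$.

(b) If $\Theta$ admits $L_k$, then it has a $k$-affordable representation.

*Proof:* Fix the policy. The divergence between the $n$-slot histories under $x$ and $x'$ is at most
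$$M\sum_a\mathbb E_x[N_a]\min\{1,|x_a-x'_a|^2\}. \tag{5}$$
This tends to zero as $x'\to x$, by dominated convergence. By Pinsker's inequality, $\mathfrak R_{(x,G)}(n)$ is therefore continuous in $x$.

(a) Let $c=1/(32Mg(g+1))$. Let $K_m$ consist of all instances with $G\subset[m]$ whose regret is at most $cL_{k-1}(n)$ for all $n\ge m$. By continuity, these classes form a representation. Fix $(x,G)\in K_m$, compute the sets $B_j$ in $K_m$, and let $n$ be large.

Each $a\in G\setminus B_1$ is bad in some instance of $K_m$ with the same environment $x$. Hence $\mathbb E_xZ(B_1)\le(g+1)cL_{k-1}$. With probability at least $3/4$,
$$Z(B_1)\le t:=L_{k-1}/(8Mg).$$
If $k=1$, then $t<n$, and so $B_1\ne\emptyset$.

If $k\ge2$, apply (2) to each $a\in B_1\setminus B_2$, with this $t$, $s=\sqrt{L_{k-2}}/(2g)$ and $\rho=L_{k-1}$. The bounds sum to at most $1/4+o(1)$. Thus $Z(B_2)\le t+gs\le\sqrt{L_{k-2}}$ with probability at least $1/3$. Lemma 2 gives $B_k\ne\emptyset$.

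(b) Now let $K_m$ consist of all instances with $G\subset[m]$ whose regret is at most $mL_k(n)$ for all $n$. This is again a representation. Fix $(z,G)\in K_m$, and take $n$ large, so that in particular $mL_k\le L_{k-1}$. Choose a finite set $S$ with $\mathbb E_zZ(S)\le1$. Put
$$w_a=16Mg\,\mathbb E_z[N_a]/L_k\quad(a\in S),$$
and $w_a=0$ otherwise. Then (4) holds with $C_\ell=16Mg\ell$.

Each $a\in G\setminus\Gamma_z[w]$ is bad in some instance of $K_m$ with $\|x'-z\|_w\le1$. By (5), the divergence from $z$ to $x'$ is at most $L_k/(16g)+M$. Hence (1) gives
$$\mathbb P_z\Big(N_a>\frac{\sqrt{L_{k-1}}}{2g}\Big)\le\frac{L_k/(16g)+M+1}{L_k/2-\ln(2gmL_k)}=\frac1{8g}+o(1).$$
Also $\mathbb P_z(Z(G)>\sqrt{L_{k-1}}/2)=o(1)$ by Markov's inequality. So $Z(\Gamma_z[w])\le\sqrt{L_{k-1}}$ with probability at least $1/3$, and Lemma 2 gives (3). ■

**Example**: We construct problems of any depth $k\ge1$. The arms are Bernoulli, and an arm is good if its mean is within $\epsilon$ of the largest, where $0<\epsilon\le1/10$. Put $\mu_j=\frac12-\frac{j\epsilon}k$ for $1\le j\le k$, and call the arms $b>k$ *extra*. There is a base instance $\theta_0$, and an instance $\theta_{j,b}$ for each $1\le j\le k$ and each extra arm $b$. They are described in Table I. All means not shown equal $1/4$.

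| instance | arms $i$ with mean $\mu_i$ | mean of extra arm $b$ | good arms |
|---|---|---|---|
| $\theta_0$ | $1,\dots,k$ | $1/4$ | $1,\dots,k$ |
| $\theta_{j,b}$ | $1,\dots,j$ | $\mu_j+\epsilon+\epsilon/(2k)$ | $1,\dots,j-1$ and $b$ |

TABLE I. A PROBLEM OF DEPTH $k$

At $\theta_{j,b}$, the mean of the good arm $b$ identifies the instance, so $b$ lies in every $B_i$. At $\theta_0$ we have $B_1=\{1,\dots,k\}$, and $\Gamma$ maps $\{1,\dots,j\}$ to $\{1,\dots,j-1\}$. Thus $B_k=\{1\}$ and $B_{k+1}=\emptyset$. By Lemma 3, the depth is $k$.

With one extra arm, the problem has $k+1$ arms and $k+1$ instances. The constant representation is then $k$-affordable, using one sufficiently large weight on all arms.

With infinitely many extra arms, no representation is $k$-affordable. Given $J$, take $m$ so large that $K_m$ contains $\theta_0$, all $\theta_{j,k+1}$, and $J$ of the instances $\theta_{k,b}$. At $\theta_0$, condition (3) requires $k\in\Gamma_z[w]$. The instance $\theta_{k,b}$ differs from $\theta_0$ only in arm $b$, by less than $1$, so $w_b>1$ for these $J$ bad arms. As $J$ is arbitrary, (4) fails.

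## V. Learning Policies

### *A. Tests and plans*

Suppose $s$ arms are played $\nu_a$ times each, and let $\hat x_a$ be the sample means. Then
$$\mathbb P_x\Big(\sum_a\nu_a|\hat x_a-x_a|^2>4h\Big)\le2^{rs/2}e^{-h}. \tag{6}$$
Indeed, $V=\sqrt{\nu_a}(\hat x_a-x_a)$ satisfies $\mathbb Ee^{\langle\lambda,V\rangle}\le e^{|\lambda|^2/2}$. Averaging over $\lambda\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{|V|^2/4}\le2^{r/2}$. Independence and Markov's inequality give (6).

The procedure $\mathrm{Test}(z,w,h)$ takes $\lceil64w_ah\rceil$ fresh samples of each arm $a$, and passes if $\|\hat x-z\|_w\le1/2$. By (6), $\|\hat x-x\|_w\le1/4$ except with probability $O_w(e^{-h})$. Outside this event, the test passes if $\|x-z\|_w\le1/4$ and fails if $\|x-z\|_w>1$.

***Lemma 4:*** Let $z$ occur in the class $K_m$ of a representation, with $D(K_m)\ge k\ge1$. Then some weight satisfies (3). Given any such weight $w^k$, there are weights $w^1,\dots,w^{k-1},w^{k+1}$ and an arm $b$ such that, for every $(x,G)\in K_m$:

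(i) For $1\le j\le k$, if $\|x-z\|_{w^j}\le1$, then $\operatorname{supp}w^{j-1}\subset G$. Here $\operatorname{supp}w^0$ stands for $\{b\}$.

(ii) If $\|x-z\|_{w^{k+1}}\le1$, then $\|x-z\|_{w^j}\le1/4$ for $1\le j\le k$. Moreover, $(z,G)\in K_\ell$ for each $\ell\le m$ with $(x,G)\in K_\ell$.

*Proof:* Let $F\subset\mathcal X$ be closed, and suppose no point of $F$ agrees with $z$ on $A$. Finitely many of the open sets $\{x:|x_a-z_a|>1/i\}$, with $a\in A$ and $i\ge1$, cover $F$. So some weight $w$ supported in $A$ has $\|x-z\|_w>1$ on $F$.

Apply this to the environments of those instances of $K_m$ with $\Gamma_z(A)\not\subset G$. We obtain a weight supported in $A$ with $\Gamma_z[w]\supset\Gamma_z(A)$. For $A=\mathcal A$, this weight satisfies (3).

Now put $A_k=\Gamma_z[w^k]$ and $A_j=\Gamma_z(A_{j+1})$ for $j<k$. By (3) we can pick $b\in A_1$. For $j<k$, choose $w^j$ supported in $A_{j+1}$ with $\Gamma_z[w^j]\supset A_j$. This gives (i).

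For (ii), let $F$ be the union of the finitely many nonempty sets $\{x:(x,G)\in K_\ell\}$, $\ell\le m$, that do not contain $z$. Choose $w'$ with $\|x-z\|_{w'}>1$ on $F$, and put $w^{k+1}=w'+16\sum_{j=1}^kw^j$. ■

We call $(z,b,w^1,\dots,w^{k+1})$ a *plan*. By compactness, there is a finite list of plans whose open sets $\{x:\|x-z\|_{w^{k+1}}<1/4\}$ cover the environments of $K_m$. Fix such a list for each $m$. If the representation is $k$-affordable, we choose every $w^k$ to satisfy (4) as well.

### *B. A policy for finite depth*

Algorithm 1 runs a sequence of tests, each exponentially longer than the one before. Each test checks that the arms used in the next step are good. Let $n_i$ be the least integer with $L_k(n_i)\ge2^i$, so that $L_k(n_i)\le2^{i+1}$. The nondecreasing sequence $m_i\to\infty$, with $K_{m_1}\ne\emptyset$, is chosen in the proof below.

**Algorithm 1** Nested tests

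- **for** phase $i=1,2,\dots$, lasting $n_i$ slots, go cyclically through the plans for $K_{m_i}$. With each plan, make the following *trial*:
  - Run $\mathrm{Test}(z,w^j,L_j(n_i))$ for $j=k+1,k,\dots,1$. End the trial at the first failure.
  - If all tests pass, play $b$ for the rest of the phase.

***Theorem 2:*** Assume (A1) and (A2), and let $k\ge1$ be finite. If $d(\Theta)\ge k$, then $\Theta$ admits near-$L_k$. If $\Theta$ has a $k$-affordable representation, then it admits $L_k$.

*Proof:* Consider one phase of length $n$ that uses $K_m$, on an instance $(x,G)\in K_\ell$ with $\ell\le m$. We let the trials continue until one succeeds, which can only increase the regret. For $n$ above a threshold depending on $m$, the error probabilities of the tests in any plan sum to at most $1/2$. A plan whose open set contains $x$ then succeeds with probability at least $1/2$. So the expected number of trials is $O_m(1)$.

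We first bound the regret of all steps except test $k$. Test $k+1$ costs $O_m(L_{k+1})$. For $1\le j\le k$, the step following test $j$ lasts $O_m(L_{j-1})$ slots. If that step uses a bad arm, then $\|x-z\|_{w^j}>1$ by Lemma 4(i). It is then reached with probability $O_m(e^{-L_j})=O_m(1/L_{j-1})$, so its expected cost is $O_m(1)$.

The same argument bounds the cost of test $k$ when $\|x-z\|_{w^{k+1}}>1$. For all other plans, Lemma 4(ii) applies. Each time test $k$ is started with one of them, the trial succeeds with conditional probability at least $1/2$. Hence there are at most two such starts in expectation. Each costs at most $64L_k\sum_{a\notin G}w^k_a+O_m(1)$, and each has $(z,G)\in K_\ell$.

Since $L_{k+1}=o(L_k)$, there is a threshold $\bar n(m)$ above which the regret of the phase is at most
$$(128W+1)L_k(n). \tag{7}$$
Here we may take $W=W_m$, the largest value of $\sum_aw^k_a$ among the plans for $K_1,\dots,K_m$. In the affordable case we may instead take $W=C_\ell$.

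Let $m_i$ grow so slowly that $n_i\ge\bar n(m_i)$ for all large $i$. For the first claim, also require $W_{m_i}\le f(n_{i-1})$ for all large $i$. For a fixed instance, (7) applies to all but finitely many phases. A slot $n$ in phase $i$ has $n\ge n_{i-1}$, and so $L_k(n)\ge2^{i-1}$. Summing the geometric series gives regret $O(f(n)L_k(n))$ in general, and $O(L_k(n))$ in the affordable case. ■

### *C. A policy for infinite depth*

Bounded regret needs a different policy, since we can no longer pay a fixed cost each time $m$ increases. Take a representation with $D(K_m)=\infty$ for all $m$. For a nonempty finite set $A$, write $y_A=(y_a)_{a\in A}$ and define
$$e_m(y,A)=\min\Big\{1,\ \inf\{|y_A-x'_A|:(x',G')\in K_m,\ A\not\subset G'\}\Big\}.$$
This is 1-Lipschitz in $y_A$. By Lemma 1 and compactness, $\max_{\emptyset\ne A\subset G}e_m(x,A)$ is bounded away from zero on $K_m$. By starting with empty classes and repeating each class often enough, we may assume that every $(x,G)\in K_m$ satisfies
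$$G\subset[m],\qquad\max_{\emptyset\ne A\subset G}e_m(x,A)\ge3/m. \tag{8}$$

For a finite set $S$, let $u(S)$ be the supremum of those $m$ for which no nonempty $A\subset S\cap[m]$ has $e_m(x,A)\ge3/m$. The value $m=1$ always qualifies. By (8), an instance of $K_\ell$ has $u(G)<\ell$.

A *level-$i$ sample* of $S\subset[i]$ consists of $\nu_i=4(r+3)i^3$ fresh plays of each arm in $S$. It is *accurate* if $|\hat x_S-x_S|\le1/i$. By (6), it is inaccurate with probability at most $e^{-3i}$. For $S'\subset S$, let $\hat u(S')$ be the largest $m\le i$ for which no nonempty $A\subset S'\cap[m]$ has
$$e_m(\hat x,A)\ge3/m-1/i.$$
In particular $\hat u(\emptyset)=i$.

***Lemma 5:*** Fix $(x,G)\in K_\ell$. There is $i_0\ge\ell$ such that every accurate sample of a set $S$ at a level $i\ge i_0$ satisfies:

(i) $\hat u(S\cap G)\le\max\{\hat u(S),\ell-1\}$.

(ii) For $S'\subset S$ and $v<\ell$, we have $\hat u(S')\le v$ if and only if $u(S')\le v$.

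*Proof:* If $m\ge\ell$ and $A\not\subset G$, then $e_m(x,A)=0$. For $m\le i$ and $A\subset S$, it follows that $e_m(\hat x,A)\le1/i<3/m-1/i$. So for $m\ge\ell$, only subsets of $G$ matter in either definition. This gives (i). It also shows that $u(S')$ and $\hat u(S')$ depend on $S'$ only through $S'\cap[\ell]$.

Accuracy gives $\hat u\le u$. Conversely, suppose $u(S')>v$. Then for some $m>v$, all nonempty $A\subset S'\cap[m]$ have $e_m(x,A)<3/m$. These inequalities are strict, so $\hat u(S')\ge m$ on every accurate sample of sufficiently high level. There are finitely many pairs $(S'\cap[\ell],v)$, which gives (ii). ■

We say that $S$ is *$v$-tight* for $u$ if $u(S)\le v<u(S')$ for every proper subset $S'$, and likewise for $\hat u$. The *best* member of a family of sets is one that minimizes $\hat u$, with ties broken by smallest cardinality. In both places where Algorithm 2 selects a best set $S'$, that set is $\hat u(S')$-tight for $\hat u$.

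**Algorithm 2** Nested monitoring

- **Main:** **for** $i=1,2,\dots$
  - Take a level-$i$ sample of $[i]$.
  - Let $S'$ be the best subset of $[i]$, and call $\mathrm{Watch}(S',\hat u(S'),i)$.
- **$\mathrm{Watch}(S,v,j)$:** If $S=\emptyset$, return. Otherwise, **for** $i=j,j+1,\dots$
  - Take a level-$i$ sample of $S$. If $S$ is not $v$-tight for $\hat u$, return.
  - Let $S'$ be the best proper subset of $S$, and call $\mathrm{Watch}(S',\hat u(S'),i)$.

Each call has its own counter $i$, and a call may run forever.

***Theorem 3:*** Assume (A1) and (A2). If $d(\Theta)=\infty$, then Algorithm 2 has $\sup_n\mathfrak R_\theta(n)<\infty$ for every $\theta\in\Theta$.

*Proof:* Fix $\theta=(x,G)\in K_\ell$. Call an iteration *costly* if it belongs to Main or to a call with $S\not\subset G$. Only the samples taken directly by costly iterations can include bad arms.

We claim that a costly iteration at level $i\ge i_0$ is followed by another iteration of the same loop with conditional probability at most $3e^{-3i}$. Suppose its sample is accurate and it does not return at once. In Main, Lemma 5(ii) gives $\hat u(G)<\ell$. In Watch, $S\cap G$ is a proper subset of $S$, so tightness and Lemma 5(i) give
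$$v<\hat u(S\cap G)\le\max\{v,\ell-1\}.$$
This forces $\hat u(S\cap G)<\ell$.

In both cases the selected set has $v'=\hat u(S')<\ell\le i$, and so is nonempty. By Lemma 5(ii), it is $v'$-tight for $u$. By the same lemma, it remains $v'$-tight on every later accurate sample. The new call therefore returns only if one of its own samples is inaccurate. This has probability at most $\sum_{j\ge i}e^{-3j}\le2e^{-3i}$, which proves the claim.

Let $E_i$ be the expected number of costly iterations at level $i$. A costly iteration at level $i+1$ either continues a costly loop from level $i$, or begins a call made by another costly iteration at level $i+1$. Sets shrink in nested calls of Watch, so each continuation accounts for at most $i+2$ iterations at that level. Hence $E_1\le2$ and $E_{i+1}\le(i+2)E_i$ for all $i$. For $i\ge i_0$, the claim gives
$$E_{i+1}\le3(i+2)e^{-3i}E_i .$$
The total regret is at most $\sum_i i\nu_iE_i<\infty$. ■

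## VI. Classification of Regret Rates

We can now state our main theorem.

***Theorem 4:*** Let $\Theta$ be any problem satisfying (A1) and (A2), and let $d=d(\Theta)\in\{0,\dots,g,\infty\}$.

(a) If $d=0$, every policy has $\limsup_n\mathfrak R_\theta(n)/n>0$ for some $\theta\in\Theta$.

(b) If $1\le d\le g$, then $\Theta$ admits near-$L_d$, and every policy has $\limsup_n\mathfrak R_\theta(n)/L_d(n)>0$ for some $\theta\in\Theta$. Moreover, $\Theta$ admits $L_d$ if and only if it has a $d$-affordable representation.

(c) If $d=\infty$, then $\Theta$ admits bounded regret.

All these cases occur, including both alternatives in (b) for each $1\le d\le g$.

*Proof:* The lower bounds are Theorem 1(a) with $k=d+1$. The rest of (b) follows from Theorems 1(b) and 2, and (c) is Theorem 3. The example in Section IV realizes both alternatives in (b). A single instance has infinite depth. Two instances with the same environment and disjoint good sets have depth $0$. ■

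*Remark 1:* It follows that regret $o(n)$ on all instances can always be improved to near-$\ln n$. Likewise $o(\ln n)$ can be improved to near-$\ln\ln n$, and so on. Regret $o(L_g)$ can be improved to bounded regret.

### *A. Exact optimality with observed rewards*

Suppose the first coordinate of an observation is the reward, and $G$ is the set of arms with the largest mean reward. As in [2], suppose each instance has a positive gap between this mean and all smaller means.

***Corollary 1:*** Under these conditions, together with (A1) and (A2), we have $d(\Theta)\in\{1,\infty\}$. If $\Theta$ is a countable union of compact classes, it admits bounded regret if and only if it contains no *confusing pair*: instances $(x,G)$ and $(x',G')$ that agree on $G$ and have $G\not\subset G'$.

*Proof:* Consider any class of such instances. Since $x$ determines $G$, we have $B_1=G$. If $x'$ agrees with $x$ on $G$, then the arms of $G$ have equal means under $x'$. So either all of them are optimal or none is. Thus $B_2$ is $G$ or $\emptyset$. The local depth is therefore $1$ if the class has a confusing pair, and $\infty$ otherwise.

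Let $H_m$ consist of all such instances with $G\subset[m]$ and gap at least $1/m$. These classes represent $\Theta$, so $d\ge1$. If a representation has $D(K_m)\ge2$ for all $m$, then the representation $K_m\cap H_m$ has infinite local depth throughout. The last claim follows from Lemma 3. ■

*Remark 2:* The topological condition in the last claim cannot be dropped. Take two Bernoulli arms. The first has mean $p\in[0.4,0.6]$. The second has mean $3/4$ if $p$ is rational and $1/4$ otherwise. There is no confusing pair, so the lower bound of [5] is zero at every instance. By Baire's theorem, however, some class in any representation contains $((p,1/4),\{1\})$ for a whole interval of $p$. A later class also contains $((p,3/4),\{2\})$ for a rational $p$ in that interval. Hence $d=1$, and regret $o(\ln n)$ on all instances is impossible.

### *B. Countably many policies as arms*

The near-logarithmic rate needs neither a gap nor a bound on the number of good arms, provided that being good is a closed condition.

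***Corollary 2:*** Assume (A1), and let $\mathcal X_0\subset\mathcal X$. Suppose there are closed sets $F_a\subset\mathcal X$ covering $\mathcal X_0$ such that arm $a$ is good at $x\in\mathcal X_0$ exactly when $x\in F_a$. Then the problem admits near-$\ln n$, even if infinitely many arms are good.

*Proof:* Count only the good arm of lowest index as good, which can only increase the regret. Let $K_m$ consist of the pairs $(x,\{a\})$ with $a\in[m]$, $x\in F_a$, and $x$ at distance at least $1/m$ from every $F_b$ with $b<a$. This is a representation in which $x$ determines the good arm. Hence $d\ge1$, and Theorem 2 applies. ■

*Remark 3:* Optimality and $\epsilon$-optimality of a mean reward are closed conditions. So, under (A1), the gap assumption in the countable-arm bound of [2] can be removed. The factor $f$ cannot be removed, as our example with $k=1$ shows.

The corollary also applies to the two-channel problem of [2] when all transition probabilities lie in $[\gamma,1-\gamma]$ for some $\gamma>0$. Take as arms the threshold policies of [2], among which that paper locates a discounted-optimal policy. Let one play steer to the fixed starting state and then record $T\ge3$ slots of the chosen policy. For each channel, some threshold policy moves to it at once and stays there. The map from the compact set of channel parameters to environments is therefore continuous and injective. Discounted values are continuous in the parameters, so optimality is a closed condition. Thus the expected number of plays of policies that are not *exactly* optimal can be made near-logarithmic.

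## VII. Conclusion

We have classified the instance-wise regret rates of bandit problems with regular sub-Gaussian i.i.d. observations and boundedly many good arms. Sublinear regret is possible exactly when the problem has a countable representation of positive depth. The near-logarithmic rate of [2] is the first of a sequence of iterated-logarithm rates, all of which occur under the $\epsilon$-optimality criterion.

Our policies are built from compactness arguments, and we make no claim about their computational cost. The optimal coefficient of $L_d$ for $d\ge2$ remains open. So does the classification for problems with unboundedly many good arms, and for restless channels that are not steered back to a fixed state.
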